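# A linearly convergent method with a data-independent ratio for the Euclidean κ-centrum location problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euclidean κ-centrum location problem asks for a point of $\mathbb R^n$ minimizing the sum of its κ largest weighted distances to $m$ given points. Pan and Chen proved that their smoothing method converges when the optimal solution is unique. We develop a different method, which applies to every monotone norm of the $m$ distances. It reaches relative error $\varepsilon$ after $O(\log(1/\varepsilon))$ subproblems, with an absolute implied constant. Each subproblem minimizes the same norm of an affine map over the Euclidean unit ball, and is solved approximately with a dual certificate. A restarted version converges to an optimal solution without any uniqueness assumption. For polyhedral norms, including every κ-centrum objective, its iterates converge R-linearly with an absolute ratio and a data-dependent prefactor. For the κ-centrum problem the subproblems reduce to linear programs, and relative error $\varepsilon$ costs an expected $\widetilde O(mn+\min\{n^{2.5},\varepsilon^{-20}\})$ real arithmetic operations, for every κ and all positive weights.

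**Keywords:** Euclidean κ-centrum problem; Ordered median problem; Linear convergence; Majorization; Linear programming

## 1. Introduction

Let $a_1,\dots,a_m\in\mathbb R^n$ be existing facilities with weights $\omega_i>0$, and put $d_i(x)=\|x-a_i\|$. For an integer $\kappa\in[1,m]$, the Euclidean κ-centrum problem is

$$\min_{x\in\mathbb R^n}\ \Phi_\kappa(x):=\max\Big\{\sum_{i=1}^m\zeta_i\omega_id_i(x):\ \zeta\in[0,1]^m,\ \sum_{i=1}^m\zeta_i=\kappa\Big\}.\tag{1}$$

Thus $\Phi_\kappa$ is the sum of the κ largest weighted distances. We treat (1) as a case of

$$\min_{x\in\mathbb R^n}\ F(x):=g(d_1(x),\dots,d_m(x)),\qquad g(r)=\max_{\lambda\in\Lambda}\lambda^Tr,\tag{2}$$

where $\Lambda\subset\mathbb R^m_+$ is a compact convex set containing a nonzero vector. Every monotone norm has the form $g$ on $\mathbb R^m_+$. The set $\Lambda$ is a polytope for (1), and also for the convex ordered median problem, whose objective is a nonnegative combination of $\Phi_1,\dots,\Phi_m$.

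Pan and Chen [18] smoothed both the distances and the maximum in (1). Their Theorem 1 says that the exact minimizers of the smoothed problems converge to the optimal solution, provided that it is unique. It gives no rate for the iterates and no bound on the work. Asymptotic results on related exponential penalty paths, without uniqueness, appear in [2,9]. For the convex ordered median problem, Espejo, Rodríguez-Chía and Valero [10] gave a convergent descent method for an approximated problem, and Blanco, Puerto and El Haj Ben Ali [5] gave polynomial-time conic formulations.

The available complexity bounds for general κ come from general convex optimization. Interior point methods for the cone formulation [1] use $\widetilde O(\sqrt m)$ Newton steps, each of which reads all $mn$ coordinates. Cutting plane methods [15] use $\widetilde O(mn^2+n^3)$ operations. First-order methods have a number of passes over the data that is polynomial in $1/\varepsilon$; for example, Carmon and Hausler [7] use $\widetilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ gradients of individual terms for normalized additive error $\varepsilon$. The closest earlier work is that of Cohen, Lee, Miller, Pachocki and Sidford [8], who solved the case $\kappa=m$ in time $O(mn\log^3(m/\varepsilon))$. Their analysis uses the Hessian of a smoothed sum of distances. Our concern is with nonseparable objectives, where the facilities that count change with $x$.

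We obtain three results.

- Problem (2) is solved to relative error $\varepsilon$ by $O(\log(1/\varepsilon))$ problems of the form $\min_{\|\xi\|\le1}g(b-A\xi)$, each solved approximately with a dual certificate. The constant does not depend on $m$, $n$, $\Lambda$ or the facilities (Theorem 1).
- A restarted version always converges to a specified optimal solution. If $\Lambda$ is a polytope, the iterates converge R-linearly with an absolute ratio and a data-dependent prefactor (Theorem 2). This strengthens the conclusion of [18, Theorem 1] and removes its hypothesis, for a different algorithm.
- Problem (1) is solved to relative error $\varepsilon$ in an expected $\widetilde O(mn+\min\{n^{2.5},\varepsilon^{-20}\})$ operations (Theorem 3). This is nearly linear in the input size when $m\ge n^{1.5}$, and it improves the interior point and cutting plane bounds above when $n\le m$.

Several ingredients are borrowed. We majorize distances by the arithmetic–geometric mean inequality, as in Weiszfeld's method [19]. We add one coordinate, as in the hyperboloid approximation [11,18]. The observation that a sum of distances has at most one badly conditioned direction is from [8]. The main new step is to minimize the majorants over a sphere, where they are affine, with one sign to be chosen for each facility. We show that three sign vectors suffice for every $g$.

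Section 2 constructs the approximation, and Section 3 gives the algorithms and their convergence. Section 4 turns the subproblem into a linear program, and Section 5 bounds the total work. Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, and inequalities between vectors are componentwise. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$ and define $d_i$ and $F$ on $\mathbb R^{n+1}$ by the same formulas. We write $F^*$ and $X^*$ for the optimal value and solution set of (2), and $W=g(1,\dots,1)>0$. The function $g$ is convex and nondecreasing, so $F$ is convex and $W$-Lipschitz. We count arithmetic operations, comparisons and square roots on real numbers. The symbol $\widetilde O$ hides powers of $\log(2mn/\varepsilon)$.

## 2. Spherical approximation

This section builds affine upper bounds for the distances on a sphere in $\mathbb R^{n+1}$ and determines when they are accurate.

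We first fix a starting point. Choose $\lambda^0\in\Lambda$ with $\sum_i\lambda_i^0=W$, and let $x^0=W^{-1}\sum_i\lambda_i^0a_i$. Then

$$W\|x-x^0\|\le\sum_i\lambda_i^0d_i(x)\le F(x)\qquad(x\in\mathbb R^{n+1}).\tag{3}$$

Hence $X^*$ is nonempty and compact, and the Lipschitz bound gives $F(x^0)\le2F^*$. If $F^*=0$, then $x^0$ is optimal. From now on we assume $F^*>0$.

Fix a center $y\in\mathbb R^n$ and a radius $t>0$. Write $a_i-y=d_ie_i$, where $d_i=d_i(y)$ and $e_i\in\mathbb R^n$ is a unit vector, arbitrary if $d_i=0$. Let

$$J=\{i:\ d_i>19t\}.$$

A *sign vector* is a $\sigma\in\{-1,1\}^m$ with $\sigma_i=1$ for all $i\notin J$. For such a vector, define

$$\rho_i=d_i+\sigma_it,\qquad l_i^\sigma(\xi)=d_i+\frac{t^2}{\rho_i}-\frac{t}{\rho_i}(a_i-y)^T\xi.\tag{4}$$

Note that $\rho_i\ge t$ and $d_i\le2\rho_i$. For $\xi\in\mathbb R^{n+1}$, the vector $l^\sigma(\xi)$ depends only on the first $n$ coordinates of $\xi$.

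**Lemma 1.** *Let $\xi\in\mathbb R^n$ with $\|\xi\|\le1$, and let $\hat\xi=(\xi;\sqrt{1-\|\xi\|^2})$. For every sign vector $\sigma$,*

$$F(y+t\xi)\le F(y+t\hat\xi)\le g(l^\sigma(\xi)).$$

**Proof.** Clearly $d_i(y+t\xi)\le d_i(y+t\hat\xi)$. Since $\|\hat\xi\|=1$,

$$d_i(y+t\hat\xi)\le\frac{d_i(y+t\hat\xi)^2+\rho_i^2}{2\rho_i}=\frac{d_i^2+t^2+\rho_i^2-2t(a_i-y)^T\xi}{2\rho_i}=l_i^\sigma(\xi).$$

The last equality uses $d_i=\rho_i-\sigma_it$. Now apply the monotonicity of $g$. □

The next lemma compares $l_i^\sigma$ with a chord of the convex function $d_i(\cdot)$.

**Lemma 2.** *Let $v\in\mathbb R^{n+1}$ be a unit vector, and put*

$$c_i=e_i^Tv,\qquad r_i=\tfrac{19}{20}d_i+\tfrac1{20}d_i(y+20tv).$$

*For every sign vector $\sigma$ the following hold.*

(i) *If $i\notin J$, then $l_i^\sigma(v)\le r_i$.*

(ii) *If $i\in J$, then*

$$l_i^\sigma(v)-r_i\le\frac{t^2}{\rho_i}\big[1+\sigma_ic_i-4(1-c_i^2)\big]=\frac{t^2}{\rho_i}(1+\sigma_ic_i)(4\sigma_ic_i-3).$$

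**Proof.** We omit the index $i$. Let $z=y+20tv$ and $B=\|z-a\|-(d-20tc)$. Then $r=d-tc+B/20$, while (4) gives $l^\sigma(v)=d-tc+t^2(1+\sigma c)/\rho$. Therefore

$$l^\sigma(v)-r=\frac{t^2(1+\sigma c)}{\rho}-\frac B{20}.\tag{5}$$

(i) Here $\sigma=1$ and $d\le19t$. From $\|z-a\|\ge v^T(z-a)=20t-dc$ we obtain $B\ge(20t-d)(1+c)$. Moreover,

$$(20t-d)(d+t)=20t^2+d(19t-d)\ge20t^2.$$

So (5) is nonpositive.

(ii) We have $\|z-a\|^2=(d-20tc)^2+400t^2(1-c^2)$. Thus $B\ge0$ and

$$B\,(\|z-a\|+d-20tc)=400t^2(1-c^2).$$

Since $d>19t$, the second factor on the left is at most $2(d+20t)\le5(d-t)\le5\rho$. Hence $B/20\ge4t^2(1-c^2)/\rho$, and (5) gives the claim. □

By Lemma 2, a sign matters only for a distant facility that lies close to the line through $y$ in direction $v$. To estimate that unknown line we use the rank-one case of the Frequent Directions sketch [12,16]. We include the proof of the form we need.

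**Lemma 3.** *Given unit vectors $e_1,\dots,e_m\in\mathbb R^n$ and weights $\mu_i\ge0$ with sum one, a unit vector $u\in\mathbb R^n$ with the following property can be computed in $O(mn)$ operations. For every unit vector $v\in\mathbb R^{n+1}$,*

$$\sum_i\mu_i\big(1-(e_i^Tv)^2\big)<\tfrac12\quad\Longrightarrow\quad1-(u^Tv)^2<\tfrac12.$$

**Proof.** Set $M_0=0$. Given a positive semidefinite $M_{i-1}$ of rank at most one, let $s_i\ge0$ be the second largest eigenvalue of $M_{i-1}+\mu_ie_ie_i^T$, viewed as a matrix on $\mathbb R^{n+1}$. Let $P_i$ be the orthogonal projector onto its range, and put

$$M_i=M_{i-1}+\mu_ie_ie_i^T-s_iP_i.$$

This matrix is again positive semidefinite of rank at most one. In factored form, each update costs $O(n)$ operations. With $s=\sum_is_i$ we have $\operatorname{tr}M_m=1-2s$, so $M_m=(1-2s)uu^T$ for some unit vector $u\in\mathbb R^n$.

Let $\beta=\sum_i\mu_i(1-(e_i^Tv)^2)<1/2$. Since $v^TP_iv\le1$, we have $v^TM_mv\ge1-\beta-s$. Consequently,

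$$0\le(1-2s)\big(1-(u^Tv)^2\big)\le\beta-s.$$

Thus $s\le\beta<1/2$ and $1-(u^Tv)^2\le(\beta-s)/(1-2s)<1/2$. □

## 3. Algorithms based on the spherical approximation

We now give the algorithms and prove their convergence. The subproblem associated with a sign vector $\sigma$ is

$$\min\{g(l^\sigma(\xi)):\ \xi\in\mathbb R^n,\ \|\xi\|\le1\}.\tag{6}$$

For $\delta\ge0$, a *$\delta$-solution* of (6) is a pair $(\xi,\lambda)$ with $\|\xi\|\le1$ and $\lambda\in\Lambda$ such that

$$g(l^\sigma(\xi))\le\min_{\|\xi'\|\le1}\lambda^Tl^\sigma(\xi')+\delta.\tag{7}$$

Such pairs exist by the minimax theorem.

**Algorithm 1.** Let $y\in\mathbb R^n$, $t>0$ and $\delta\ge0$ be given.

1. Compute a $\delta$-solution of (6) for $\sigma^0=(1,\dots,1)$, and let $\lambda$ be its second component.
2. Apply Lemma 3 to the vectors $e_i$, $i\in J$, with weights proportional to $\lambda_i/(d_i+t)$, to obtain $u$. If there is no positive weight, let $u$ be any unit vector of $\mathbb R^n$.
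3. Define two sign vectors by $\sigma_i^\pm=-1$ if $i\in J$ and $\pm u^Te_i>0$, and $\sigma_i^\pm=1$ otherwise. Compute a $\delta$-solution of (6) for each.
4. Among the three solutions, return the $\xi$ with the smallest value $V=g(l^\sigma(\xi))$, together with $V$.

**Lemma 4.** *The output of Algorithm 1 satisfies*

$$V\le F(y)+\frac{t}{\|z-y\|}\big(F(z)-F(y)\big)+\delta\tag{8}$$

*for every $z\in\mathbb R^{n+1}$ with $\|z-y\|\ge20t$.*

**Proof.** Let $v=(z-y)/\|z-y\|$, and define $c_i$ and $r_i$ as in Lemma 2. By the convexity of $g$ and $F$,

$$g(r)\le\tfrac{19}{20}F(y)+\tfrac1{20}F(y+20tv)\le F(y)+\frac t{\|z-y\|}\big(F(z)-F(y)\big).$$

It therefore suffices to prove $V\le g(r)+\delta$. The first $n$ coordinates of $v$ form an admissible $\xi'$ in (7). Let $\lambda$ be the vector from Step 1.

*Case 1:* $\lambda^Tl^{\sigma^0}(v)\le\lambda^Tr$. Then (7) gives $V\le\lambda^Tr+\delta\le g(r)+\delta$.

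*Case 2:* $\lambda^Tl^{\sigma^0}(v)>\lambda^Tr$. By Lemma 2 and $1+c_i\le2$,

$$\sum_{i\in J}\frac{\lambda_i}{d_i+t}\big[2-4(1-c_i^2)\big]>0.$$

So Step 2 has a positive weight, and the weighted mean of $1-c_i^2$ is less than $1/2$. Lemma 3 gives $1-(u^Tv)^2<1/2$.

Replacing $u$ by $-u$ only exchanges $\sigma^+$ and $\sigma^-$, so we may assume $u^Tv\ge0$. Write $v=(u^Tv)u+v_\perp$. For $i\in J$ we have $\sigma_i^+u^Te_i\le0$, and hence

$$\sigma_i^+c_i\le\|v_\perp\|<1/\sqrt2<3/4.$$

Lemma 2 now yields $l^{\sigma^+}(v)\le r$ in every component. If $\lambda'$ is the dual vector computed for $\sigma^+$, then (7) gives $V\le(\lambda')^Tr+\delta\le g(r)+\delta$. □

It remains to choose the radius. The next algorithm uses one call to test whether the current level set is still large, and a second call at a smaller radius to move.

**Algorithm 2.** Let $\delta\ge0$ be given. Start from $x^0$ and $t_0=F(x^0)/(40W)$.

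**For** $k=0,1,2,\dots$, **do**

1. Run Algorithm 1 with $(x^k,t_k,\delta)$ to obtain $(\xi,V)$.
2. If $V>F(x^k)+\delta$, set $x^{k+1}=x^k$ and $t_{k+1}=t_k/2$.
3. Otherwise, run Algorithm 1 with $(x^k,t_k/60,\delta)$ to obtain $(\xi',V')$. Let $x^{k+1}$ be whichever of $x^k$ and $x^k+(t_k/60)\xi'$ has the smaller value of $F$, and set $t_{k+1}=t_k$.

**End**

An iteration uses at most six subproblems, a bounded number of evaluations of $g$, and $O(mn)$ further operations.

**Theorem 1.** *For every problem of the form (2) and every $k\ge0$, Algorithm 2 satisfies*

$$F(x^k)\le\big(1+4e^{-k/9600}\big)F^*+9600\,\delta.$$

*In particular, for $\varepsilon\in(0,1)$, the choices*

$$\delta=\varepsilon F(x^0)/38400,\qquad k=\lceil9600\ln(8/\varepsilon)\rceil\tag{9}$$

*give $F(x^k)\le(1+\varepsilon)F^*$.*

**Proof.** Fix $x^*\in X^*$. Put $\eta_k=F(x^k)-F^*$ and $S_k=\{z\in\mathbb R^{n+1}:F(z)\le F(x^k)\}$. The numbers $\eta_k$ are nonincreasing, and the sets $S_k$ are nested. We claim that

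$$\operatorname{diam}S_k\le80t_k.\tag{10}$$

For $k=0$ this follows from (3), and Step 3 clearly preserves it. If Step 2 applies, then (8) shows that no point of $S_k$ is at distance $20t_k$ or more from $x^k$. Hence $\operatorname{diam}S_{k+1}\le40t_k=80t_{k+1}$, which proves the claim.

Next we show that whenever Step 3 applies,

$$\eta_{k+1}\le\Big(1-\frac1{4800}\Big)\eta_k+2\delta.\tag{11}$$

By Lemma 1, $F(x^{k+1})\le V'$. Lemma 4 bounds $V'$ in terms of any $z$ with $\|z-x^k\|\ge t_k/3$.

*Case 1:* $\|x^*-x^k\|\ge t_k/3$. Take $z=x^*$. By (10), $\|z-x^k\|\le80t_k$, so $V'\le F(x^k)-\eta_k/4800+\delta$.

*Case 2:* $\|x^*-x^k\|<t_k/3$. By Lemma 1, the point $\hat x=x^k+t_k\hat\xi$ satisfies

$$\|\hat x-x^k\|=t_k,\qquad F(\hat x)\le V\le F(x^k)+\delta.$$

Take $z=(x^*+\hat x)/2$. Then $t_k/3\le\|z-x^k\|\le2t_k/3$ and $F(z)-F(x^k)\le(\delta-\eta_k)/2$. Thus (8) gives $V'\le F(x^k)-\eta_k/80+\delta/40+\delta$.

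This proves (11). Now consider the first $k$ iterations. If at least $k/2$ of them use Step 3, then (11) and $\eta_0\le F^*$ give $\eta_k\le e^{-k/9600}F^*+9600\delta$. Otherwise at least $k/2$ of them halve the radius, and (10) gives

$$\eta_k\le80Wt_k\le2^{1-k/2}F(x^0)\le4\cdot2^{-k/2}F^*.$$

The stated bound holds in both cases. The last assertion follows from $F(x^0)\le2F^*$. □

To make the iterates themselves converge, we restart Algorithm 2 with a vanishing Tikhonov-type term. This term is the distance to one more facility, so the regularized problem is again of the form (2), with $\Lambda\times\{\alpha_jW\}$ in place of $\Lambda$.

**Algorithm 3.**

**For** $j=0,1,2,\dots$, **do**

1. Set $\alpha_j=2^{-2^j}$ and $F_j(x)=F(x)+\alpha_jW\|x-x^0\|$.
2. Run Algorithm 2 on $F_j$, with the parameters (9) for $F_j$ and $\varepsilon=\alpha_j^2$. Call the result $z^j$.

**End**

**Lemma 5.** *Suppose that $\Lambda$ is a polytope. For each bounded set $\Omega\subset\mathbb R^n$ there is a constant $C$ such that*

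$$\operatorname{dist}(x,X^*)\le C\,(F(x)-F^*)^{1/4}\qquad(x\in\Omega).$$

**Proof.** Fix $x^*\in X^*$. By the subdifferential chain rule [13, Theorem VI.4.3.1], there are $\lambda\in\Lambda$ and $u_i\in\partial d_i(x^*)$ with $\sum_i\lambda_id_i(x^*)=F^*$ and $\sum_i\lambda_iu_i=0$. Hence

$$F(x)-F^*\ge\sum_i\lambda_i\big[d_i(x)-d_i(x^*)-u_i^T(x-x^*)\big],$$

and every bracket is nonnegative. Since $F^*>0$, some index $i$ has $\lambda_i>0$ and $a_i\ne x^*$. Let $\mathcal L$ be the line through $a_i$ and $x^*$. The $i$th bracket equals $\|x-a_i\|-u_i^T(x-a_i)$, and

$$2\|x-a_i\|\big(\|x-a_i\|-u_i^T(x-a_i)\big)\ge\operatorname{dist}(x,\mathcal L)^2.$$

Therefore $X^*\subset\mathcal L$, and $\operatorname{dist}(x,\mathcal L)^2\le C_1(F(x)-F^*)$ on $\Omega$ for some $C_1$.

Parametrize $\mathcal L$ by arc length $s$, so that $X^*=[s_-,s_+]$. On $\mathcal L$, the function $F$ is the maximum of the finitely many functions

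$$f_\lambda(s)=\sum_i\lambda_i\sqrt{(s-s_i)^2+h_i^2},\qquad\lambda\text{ a vertex of }\Lambda,$$

where $s_i$ is the parameter of the projection of $a_i$ and $h_i=\operatorname{dist}(a_i,\mathcal L)$. Each $f_\lambda$ is convex. It is either piecewise linear or strongly convex on bounded intervals.

One of these functions equals $F$, and thus exceeds $F^*$, along a sequence decreasing to $s_+$. That function has value $F^*$ and a nonnegative right derivative at $s_+$. The derivative is positive in the piecewise linear case. In both cases, $F(s)-F^*$ is at least a positive multiple of $(s-s_+)^2$ for bounded $s\ge s_+$. The same argument applies at $s_-$.

Finally, let $x\in\Omega$ and $\eta=F(x)-F^*$, and let $x'$ be the projection of $x$ onto $\mathcal L$. Since $\eta$ is bounded on $\Omega$, we have $\|x-x'\|=O(\eta^{1/2})$ and $F(x')-F^*\le\eta+W\|x-x'\|=O(\eta^{1/2})$. The growth on $\mathcal L$ gives $\operatorname{dist}(x',X^*)=O(\eta^{1/4})$, and the lemma follows. □

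**Theorem 2.** *Let $\bar x$ be the point of $X^*$ nearest to $x^0$. For every problem of the form (2), the sequence $\{z^j\}$ of Algorithm 3 converges to $\bar x$. Moreover, there is an absolute constant $q\in(0,1)$ with the following property. If $z^j$ is the latest output when $N$ subproblems have been solved, then:*

(i) *$F(z^j)\le(1+2q^N)F^*$;*

(ii) *if $\Lambda$ is a polytope, in particular for problem (1), then $\|z^j-\bar x\|\le Cq^{N/8}$, where $C$ depends on the data but not on $N$.*

**Proof.** Put $R=\|\bar x-x^0\|$. By (3), $WR\le F^*$. Since $\min F_j\le F_j(x^0)\le2F^*$, Theorem 1 gives

$$F(z^j)+\alpha_jW\|z^j-x^0\|\le F^*+\alpha_jWR+2\alpha_j^2F^*.$$

Using $\alpha_j\le1/2$ and $F(z^j)\ge F^*$, we deduce

$$F(z^j)-F^*\le2\alpha_jF^*,\qquad\|z^j-x^0\|\le R+2\alpha_jF^*/W.\tag{12}$$

So $\{z^j\}$ is bounded, and each limit point lies in $X^*$ at distance at most $R$ from $x^0$. The only such point is $\bar x$, and therefore $z^j\to\bar x$.

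By (9), stage $j$ uses at most $c2^j$ subproblems, with $c$ an absolute constant. If $z^j$ is the latest output, then $N\le c(1+2+\dots+2^{j+1})\le4c2^j$. Hence $\alpha_j\le q^N$ with $q=2^{-1/(4c)}$, and (i) follows from (12).

For (ii), let $\tilde z^j$ be the projection of $z^j$ onto $X^*$. Lemma 5 and (12) give

$$\|z^j-\tilde z^j\|=O(\alpha_j^{1/4}),\qquad\|\tilde z^j-x^0\|\le R+O(\alpha_j^{1/4}).$$

Because $\bar x$ is the projection of $x^0$ onto the convex set $X^*$,

$$\|\tilde z^j-\bar x\|^2\le\|\tilde z^j-x^0\|^2-R^2=O(\alpha_j^{1/4}).$$

Thus $\|z^j-\bar x\|=O(\alpha_j^{1/8})$, which proves (ii). □

## 4. Linear program reformulation

In this section we reduce subproblem (6) for the κ-centrum problem to a linear program with few equations. It costs nothing extra to allow a sum of $K$ centrum objectives. Let $I_1,\dots,I_K$ be a partition of $\{1,\dots,m\}$, let $\kappa_h\in[1,|I_h|]$ be integers, and take

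$$Z=\Big\{\zeta\in[0,1]^m:\sum_{i\in I_h}\zeta_i=\kappa_h\ \ (1\le h\le K)\Big\},\qquad\Lambda=\{(\omega_i\zeta_i)_{i}:\zeta\in Z\}.\tag{13}$$

Problem (1) is the case $K=1$. For problem (1), the functions $F_j$ of Algorithm 3 have this form with $K=2$.

Consider a subproblem arising in Algorithm 2 with the parameters (9). Write

$$\frac{\omega_il_i^\sigma(\xi)}{2F(x^0)}=b_i-p_i^T\xi,\qquad w(\zeta)=\sum_i\zeta_ip_i,\qquad G(\xi)=\max_{\zeta\in Z}\big(b^T\zeta-w(\zeta)^T\xi\big).$$

In every call, $F(y)\le F(x^0)$ and $t\le t_0$. Together with $\rho_i\ge t$ and $d_i\le2\rho_i$, this gives $b^T\zeta\le1$ and $\sum_i\zeta_i\|p_i\|\le1/40$ on $Z$. Each coordinate takes the value one somewhere on $Z$. In particular,

$$0\le b_i\le1,\qquad\|p_i\|\le1,\qquad\sum_i\zeta_i\|p_i\|\le1\quad(\zeta\in Z).\tag{14}$$

With $\gamma=\delta/(6F(x^0))=\varepsilon/230400$, condition (7) becomes

$$G(\xi)\le b^T\zeta-\|w(\zeta)\|+3\gamma.\tag{15}$$

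To recover $\xi$ from $\zeta$, we smooth the norm as in [17]. Define the 1-Lipschitz function

$$H(w)=\min_{L\ge\gamma}\Big(\frac{\|w\|^2}{2L}+\frac L2\Big)=\max_{\|\xi\|\le1}\Big(w^T\xi+\frac\gamma2(1-\|\xi\|^2)\Big).$$

The extrema are attained at $L=\max\{\|w\|,\gamma\}$ and $\xi=w/L$, and $H(w)\ge\|w\|$. Put

$$D(\zeta)=b^T\zeta-H(w(\zeta)),\qquad D^*=\max_{\zeta\in Z}D(\zeta).$$

**Lemma 6.** *If $\zeta\in Z$ and $D(\zeta)\ge D^*-\gamma^3$, then $\xi=w(\zeta)/\max\{\|w(\zeta)\|,\gamma\}$ satisfies (15).*

**Proof.** Let $\Psi(\xi',\zeta')=b^T\zeta'-w(\zeta')^T\xi'-\frac\gamma2(1-\|\xi'\|^2)$. The function $\Psi(\cdot,\zeta)$ is $\gamma$-strongly convex, and its minimum over the unit ball is $D(\zeta)$, attained at $\xi$. By the minimax theorem, some $\xi^*$ in the ball satisfies $\max_{\zeta'\in Z}\Psi(\xi^*,\zeta')=D^*$. Then

$$\tfrac\gamma2\|\xi-\xi^*\|^2\le\Psi(\xi^*,\zeta)-D(\zeta)\le\gamma^3.$$

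Also $G(\xi^*)\le D^*+\gamma/2$, and $G$ is 1-Lipschitz by (14). Hence

$$G(\xi)\le D(\zeta)+\gamma^3+\gamma/2+\sqrt2\,\gamma\le b^T\zeta-\|w(\zeta)\|+3\gamma.\qquad\square$$

Ben-Tal and Nemirovski [4] showed that one second-order cone has a small polyhedral approximation. We use a homogeneous version of the sawtooth approximation of a square [3,20], since its response to inexact constraints is easy to check. Let $\nu$ be the least positive integer with $n4^{-\nu}\le\gamma^3/2$, and consider

$$\begin{aligned}
\max\quad&b^T\zeta-\frac{n+1}2L+2\sum_{k=1}^n\sum_{j=1}^\nu4^{-j}s_{kj}\\
\text{s.t.}\quad&\sum_{i\in I_h}\zeta_i=\kappa_h\quad(1\le h\le K),\\
&2s_{k0}=L+w_k(\zeta)\quad(1\le k\le n),\\
&s_{kj}\le2s_{k,j-1},\quad s_{kj}\le2(L-s_{k,j-1})\quad(1\le k\le n,\ 1\le j\le\nu),\\
&\zeta\in[0,1]^m,\quad L\in[\gamma,1],\quad s_{kj}\in[0,1]\quad(1\le k\le n,\ 0\le j\le\nu).
\end{aligned}\tag{16}$$

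We write the inequalities in the fourth line as equations with slack variables in $[0,2]$. The program then has $m+O(n\nu)$ bounded variables and $K+O(n\nu)$ linearly independent equations.

**Lemma 7.** *Assume (14), and let $\tau=\gamma^3/(32(n+K))$. Then (16) is feasible. Suppose that a point satisfies the variable bounds, violates each equation by at most $\tau$, and has objective value at least the optimal value minus $\tau$. From it one obtains, in $O(m)$ operations, a $\bar\zeta\in Z$ with $D(\bar\zeta)\ge D^*-\gamma^3/2$.*

**Proof.** For fixed $L$, define

$$Q(s)=s(L-s)/L,\qquad T(s)=\min\{2s,2(L-s)\},\qquad\psi(s)=s+Q(s).$$

Direct calculation gives, for all real $s$ and all $w\in\mathbb R^n$,

$$4Q(s)=\psi(T(s)),\qquad\frac{\|w\|^2}{2L}+\frac L2=\frac{n+1}2L-2\sum_{k=1}^nQ\Big(\frac{L+w_k}2\Big).\tag{17}$$

First take a maximizer $\zeta$ of $D$ on $Z$, and set

$$L=\max\{\|w(\zeta)\|,\gamma\},\qquad s_{k0}=(L+w_k(\zeta))/2,\qquad s_{kj}=T(s_{k,j-1}).$$

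All $s_{kj}$ lie in $[0,L]$, so this point is feasible. By (17),

$$Q(s_{k0})=\sum_{j=1}^\nu4^{-j}s_{kj}+4^{-\nu}Q(s_{k\nu}),$$

and $Q(s_{k\nu})\le1/4$. The optimal value of (16) is therefore at least $D^*-n4^{-\nu}/2\ge D^*-\gamma^3/4$.

Now consider the given approximate solution, with objective value $U$. For $j\ge1$ we have $0\le s_{kj}\le T(s_{k,j-1})+\tau$. Since $\tau\le\gamma\le L$, it follows that $T(s_{k,j-1})\in[-L,L]$. The function $\psi$ is concave and increases on $(-\infty,L]$, with slope at most $4$ on $[-L,L]$. Hence

$$s_{kj}+Q(s_{kj})\le\psi(T(s_{k,j-1}))+4\tau=4Q(s_{k,j-1})+4\tau.$$

Also $0\le s_{k\nu}\le L+\tau$ gives $Q(s_{k\nu})\ge-2\tau$. Iterating, we obtain

$$Q(s_{k0})\ge\sum_{j=1}^\nu4^{-j}s_{kj}-2\tau.$$

Put $\tilde w_k=2s_{k0}-L$. By (17) and the definition of $H$, we have $b^T\zeta-H(\tilde w)\ge U-4n\tau$. Since $\|\tilde w-w(\zeta)\|\le n\tau$, this gives $D(\zeta)\ge U-5n\tau$.

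Finally, adjust the coordinates of $\zeta$ within $[0,1]$ so that the $K$ sums become exact. This gives $\bar\zeta\in Z$ with $\|\bar\zeta-\zeta\|_1\le K\tau$. By (14), $D$ changes by at most $2K\tau$. Altogether,

$$D(\bar\zeta)\ge D^*-\gamma^3/4-(1+5n+2K)\tau\ge D^*-\gamma^3/2.\qquad\square$$

## 5. Complexity based on the linear program reformulation

We now bound the total work of Algorithm 2. Two published results are used.

**(A)** (van den Brand et al. [6, Theorem 1.1].) Consider a feasible linear program with $M$ variables, each restricted to an interval, and $E$ equations. Let $\Gamma$ bound the absolute values of its data and the ratio of the longest to the shortest interval. A randomized algorithm uses $(ME+E^{2.5})\operatorname{polylog}(M\Gamma/\tau)$ operations and, with high probability, returns a point that satisfies the variable bounds, violates each equation by at most $\tau$, and has objective value at most $\tau$ worse than the optimum.

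**(B)** (Krahmer and Ward [14, Theorem 3.1 and Section 4].) Let $P\subset\mathbb R^n$ be finite and $\theta\in(0,1)$. For some $n'=O(\theta^{-2}\log(2|P|)\log^4(2n))$, if $n'<n$, a subsampled Hadamard matrix with random column signs gives a linear map $\Pi:\mathbb R^n\to\mathbb R^{n'}$ that can be applied in $O(n\log n)$ operations. With probability at least a positive absolute constant, $\big|\|\Pi x\|^2-\|x\|^2\big|\le\theta\|x\|^2$ for all $x\in P$.

**Theorem 3.** *Let $\Lambda$ have the form (13) with $K$ fixed, and let $\varepsilon\in(0,1)$. A randomized implementation of Algorithm 2 always returns a point $x$ with $F(x)\le(1+\varepsilon)F^*$, using an expected*

$$\widetilde O\big(mn+\min\{n^{2.5},\varepsilon^{-20}\}\big)$$

*operations. In particular, this holds for problem (1), uniformly in κ, the weights and the facilities.*

**Proof.** The vector $\lambda^0$ and the values of $g$ are found by sorting. By Theorem 1, it suffices to solve each of $O(\log(2/\varepsilon))$ subproblems within the stated bound.

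Apply (A) to (16). Here $\nu=O(\log(n/\varepsilon))$ and $\Gamma=O(m+n)$, so the cost is $\widetilde O(mn+n^{2.5})$. Lemmas 7 and 6 turn a successful output into a pair satisfying (15).

For the other bound, take $\theta=\gamma^4/2$ in (B). Let $P$ consist of the vectors $p_i/\|p_i\|\pm p_j/\|p_j\|$ formed from the nonzero $p_i$ and $p_j$, including $i=j$. Then $n'=\widetilde O(\varepsilon^{-8})$. If $n'\ge n$, the preceding bound already suffices. Otherwise, when (B) succeeds, polarization gives

$$|(\Pi p_i)^T\Pi p_j-p_i^Tp_j|\le\theta\|p_i\|\|p_j\|.$$

By (14), it follows that $\big|\|\Pi w(\zeta)\|^2-\|w(\zeta)\|^2\big|\le\theta$ on $Z$. As a function of $\|w\|^2$, the value $H(w)$ is Lipschitz with constant $1/(2\gamma)$. So replacing each $p_i$ by $\Pi p_i$ changes $D$ by at most $\gamma^3/4$ on $Z$.

The projected vectors still satisfy (14), because $\sum_i\zeta_i\|p_i\|\le1/40$. Apply (A) and Lemma 7 in dimension $n'$. The resulting $\bar\zeta$ satisfies $D(\bar\zeta)\ge D^*-\gamma^3$ for the original vectors, and Lemma 6 supplies $\xi\in\mathbb R^n$. The cost is $\widetilde O(mn+(n')^{2.5})=\widetilde O(mn+\varepsilon^{-20})$.

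In either case, feasibility of the pair and condition (15) can be checked in $\widetilde O(mn)$ operations. We stop each attempt at its time bound and repeat until the check succeeds. The expected number of attempts is bounded by a constant, and the accepted pair is always a $\delta$-solution. □

**Remark 1.** For problem (1), Theorem 3 applies to every stage of Algorithm 3. By Theorem 2(ii), the outputs come within distance $\varepsilon$ of $\bar x$ after an expected $(mn+n^{2.5})\operatorname{polylog}(2mn(1+C)/\varepsilon)$ operations, with $C$ the data-dependent constant of that theorem. Theorem 3 also covers convex ordered median problems with a bounded number of distinct rank weights. Such an objective is a nonnegative combination of boundedly many $\Phi_\kappa$, and it takes the form (13) once each facility is repeated.

## 6. Conclusions

Minimizing a monotone norm of Euclidean distances reduces to $O(\log(1/\varepsilon))$ affine problems over a ball, with an absolute constant. For the κ-centrum problem, this gives R-linear convergence of the iterates without uniqueness, and a nearly linear operation count when $m\ge n^{1.5}$ or $\varepsilon$ is fixed. The constants and the exponent 20 have not been optimized, and we report no numerical experiments. Theorems 1 and 2 cover all convex ordered median problems. Extending Theorem 3 to arbitrarily many distinct rank weights would require a correspondingly fast solver for subproblem (6), which we leave open.

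## References

[1] F. Alizadeh, D. Goldfarb, Second-order cone programming, Mathematical Programming 95 (2003) 3–51.

[2] F. Alvarez, Absolute minimizer in convex programming by exponential penalty, Journal of Convex Analysis 7 (2000) 197–202.

[3] B. Beach, R. Hildebrand, J. Huchette, Compact mixed-integer programming formulations in quadratic optimization, Journal of Global Optimization 84 (2022) 869–912.

[4] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001) 193–205.

[5] V. Blanco, J. Puerto, S. El Haj Ben Ali, Revisiting several problems and algorithms in continuous location with $\ell_p$ norms, arXiv:1312.7473.

[6] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, Proceedings of STOC 2021; arXiv:2101.05719.

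[7] Y. Carmon, D. Hausler, Distributionally robust optimization via ball oracle acceleration, Proceedings of NeurIPS 2022; arXiv:2203.13225.

[8] M.B. Cohen, Y.T. Lee, G. Miller, J. Pachocki, A. Sidford, Geometric median in nearly linear time, Proceedings of STOC 2016, 9–21.

[9] R. Cominetti, J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, Mathematical Programming 67 (1994) 169–187.

[10] I. Espejo, A.M. Rodríguez-Chía, C. Valero, Convex ordered median problem with $\ell_p$-norms, Computers & Operations Research 36 (2009) 2250–2262.

[11] J.W. Eyster, J.A. White, W.W. Wierwille, On solving multifacility location problems using a hyperboloid approximation procedure, AIIE Transactions 5 (1973) 1–6.

[12] M. Ghashami, E. Liberty, J.M. Phillips, D.P. Woodruff, Frequent directions: simple and deterministic matrix sketching, SIAM Journal on Computing 45 (2016) 1762–1792.

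[13] J.-B. Hiriart-Urruty, C. Lemaréchal, Convex Analysis and Minimization Algorithms I, Springer, Berlin, 1993.

[14] F. Krahmer, R. Ward, New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property, SIAM Journal on Mathematical Analysis 43 (2011) 1269–1281.

[15] Y.T. Lee, A. Sidford, S.C.-W. Wong, A faster cutting plane method and its implications for combinatorial and convex optimization, Proceedings of FOCS 2015.

[16] E. Liberty, Simple and deterministic matrix sketching, Proceedings of KDD 2013.

[17] Y. Nesterov, Smooth minimization of non-smooth functions, Mathematical Programming 103 (2005) 127–152.

[18] S. Pan, J.-S. Chen, Two unconstrained optimization approaches for the Euclidean κ-centrum location problem, Applied Mathematics and Computation 189 (2007) 1368–1383.

[19] E. Weiszfeld, Sur le point pour lequel la somme des distances de $n$ points donnés est minimum, Tôhoku Mathematical Journal 43 (1937) 355–386.

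[20] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103–114.
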